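\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\V}{\mathcal V}
\newcommand{\rd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Uniqueness in many-insurer robust games]{Existence and uniqueness in many-insurer robust games of reinsurance and investment in non-Markovian incomplete markets}
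\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the open-loop equilibria of a reinsurance and investment game among ambiguity-averse insurers with exponential utility and relative performance concerns. Guan, Liang and Xia constructed one equilibrium in the 4/2 volatility model under two compatibility conditions. We remove both conditions and prove that the equilibrium is unique among adapted sub-Gaussian strategies whenever the mean competition weight is below one. For the recursive form of their criterion, existence and uniqueness hold in non-Markovian markets. The market price of risk may be any BMO process, or any process with bounded mean whose Malliavin derivative is dominated by a square-integrable convolution kernel. The insurance coefficients may be bounded processes adapted to the financial market. No smallness of the horizon, of the interaction or of the ambiguity aversion is needed. We also give the retention levels in closed form, settle the case of mean competition weight one, and prove convergence, with a rate, to the unique mean-field equilibrium for countably many types.
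\end{abstract}
\maketitle

\section{\bf Introduction}

Portfolio games with relative performance concerns have mainly been treated in two ways. \citet{LZ} obtain explicit equilibria by restricting the players to constant strategies. \citet{ET} and \citet{FR} admit adapted strategies, which leads to systems of quadratic backward stochastic differential equations (BSDEs). Such systems need not be solvable. For random coefficients, \citet{FZ} and \citet{HSZ} work under weak interaction. \citet{WXZ} use bounded solutions of BSDEs to treat a non-Markovian investment game. \citet{Zh} allows unbounded liabilities in mean-field games without common noise.

In insurance games each player also controls a constrained exposure to a risk that the others cannot trade. \citet{GLX} combine this feature with the ambiguity aversion of \citet{Ma} and with the 4/2 stochastic volatility model, whose market price of risk is unbounded. Their main result, Theorem 4.5, exhibits an $n$-insurer equilibrium. It rests on their Conditions (I) and (II), which restrict the ambiguity aversion in terms of the mean reversion of the volatility. The retention levels are given implicitly, and equilibria with random retention are not excluded. Later work keeps to special strategy classes. \citet{HK} prove uniqueness among constant strategies in an insurance game with constant coefficients and no ambiguity. \citet{DLW} construct robust investment--consumption equilibria with deterministic portfolios under sufficient conditions on the parameters.

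We improve the theorem of \citet{GLX} in three directions. First, we work in their model and with their criterion, discarding models of infinite expected penalty. Conditions (I) and (II) are then unnecessary. If the mean competition weight $\bar\theta$ is below one, there is exactly one equilibrium among adapted sub-Gaussian strategies, and it is fully explicit. If $\bar\theta=1$, there is none when the risk premium is nonzero, and there are infinitely many when it is zero. Second, for the recursive form of the criterion, we prove existence and uniqueness for $\bar\theta<1$ under Assumption \ref{ass}. This assumption allows several stocks, unbounded market prices of risk driven by rough Gaussian factors, and bounded claim intensities that depend measurably on the history of the financial market. Third, the same results hold in the mean-field game with countably many types, and the $n$-insurer equilibria converge to its equilibrium at an explicit rate.

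The main difficulty is that each insurer has its own worst-case measure, and the kernels linking these measures need not be BMO. We introduce a class of \emph{tame} processes that contains the BMO and the sub-Gaussian processes, and we extend to it the parts of the BMO theory of \citet{Ka} that we need. Uniqueness is proved by changing the measure separately for each player, as \citet{HT} do for bounded diagonally quadratic systems (see \citet{FHT} for unbounded terminal data). A weighted supremum norm replaces their BMO estimates. Best responses come from the martingale method of \citet{HIM}. We bound hedging demands through Malliavin derivatives, following \citet{BE} and \citet{CN}; see also \citet{Ri}. Here the concavity of the generator gives a bound on every horizon. The reduction of the retention levels to a scalar fixed point also appears in \citet{HK}.

Section 2 describes the market and Section 3 the game. Section 4 contains the main theorem, Section 5 treats the mean-field game, and Section 6 concludes. The proofs are given in the appendices.

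\section{\bf Financial model}

Fix $T>0$ and $n\ge2$. Let $\WW=(W,B,I)$ be a standard Brownian motion under $\PP$, with augmented filtration $\mathbb F$. The finite-dimensional components $W$ and $B$ are the traded and untraded financial risks, and $\mathbb G$ is their augmented filtration. The component $I=(\tilde W,\hat W_1,\dots,\hat W_n)$ consists of the common and idiosyncratic insurance risks. We split vectors accordingly as $z=(z_W,z_B,z_I)$. Processes are progressive and are identified $\rd t\otimes\rd\PP$-a.e. We write $\E_t$ for conditional expectation given $\mathcal F_t$.

The interest rate is a constant $r$, and $g(t)=e^{r(T-t)}$. The stocks have excess returns $\Sigma(\rd W+\xi\,\rd t)$, where $\Sigma$ is an invertible matrix process. Insurer $i$ invests the amounts $\pi_i$ and retains the fraction $a_i\in[0,1]$ of its claims. Its surplus starts from a constant and follows
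\[
\rd X_i=\big[rX_i+e_i-c_i(1-a_i)^2\big]\rd t+a_i\big(\sigma_i\,\rd\tilde W+s_i\,\rd\hat W_i\big)+\pi_i^\top\Sigma\,(\rd W+\xi\,\rd t).
\]
Here $e_i$ is the premium loading, and $c_i(1-a_i)^2$ is the reinsurance loading under the variance principle. The following assumption holds throughout.

\begin{assumption}\label{ass}
All coefficients are $\mathbb G$-progressive. The \emph{insurance coefficients} $e_i,c_i,\sigma_i,s_i$ are bounded, $\sigma_i>0$, $s_i\ge0$, and $c_i$ is bounded below by a positive constant. The market price of risk $\xi$ satisfies one of the following conditions.
\begin{itemize}
\item[(M1)] $\xi$ is BMO: $\E_\tau\int_\tau^T|\xi|^2\rd t$ is bounded uniformly over stopping times $\tau$.
\item[(M2)] $\sup_t|\E\xi_t|<\infty$, $\xi_t\in\mathbb D^{1,2}$, and the Malliavin derivative satisfies $|D_u\xi_t|\le K(t-u)$, $u<t$, for some deterministic $K\in L^2(0,T)$.
\end{itemize}
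\end{assumption}

We call the setting of \citet{GLX} the \emph{4/2 model}. Its insurance coefficients are the constants
\[
e_i=\eta_i(\lambda_i+\hat\lambda)\mu_{i1},\quad c_i=\hat\eta(\lambda_i+\hat\lambda)\mu_{i2},\quad \sigma_i^2=\hat\lambda\mu_{i1}^2,\quad s_i^2=(\lambda_i+\hat\lambda)\mu_{i2}-\sigma_i^2 ,
\]
built from safety loadings, claim intensities and claim moments. There is one stock, with $\Sigma=\mathsf a\sqrt Z+\mathsf b/\sqrt Z$ and $\xi=m\sqrt Z$, where
\[
\rd Z=\kappa(\bar Z-Z)\rd t+\nu\sqrt Z\big(\rho\,\rd W+\sqrt{1-\rho^2}\,\rd B\big),\qquad Z_0>0,\quad 2\kappa\bar Z>\nu^2 .
\]
By \citet{AE}, $\sqrt{Z_t}\in\mathbb D^{1,2}$ and $|D_u\sqrt{Z_t}|\le\nu/2$. Hence (M2) holds. It also holds when $\xi_t$ is a Lipschitz function of finitely many such factors and of Gaussian factors $\int_0^tk(t-u)\cdot\rd(W,B)_u$ with $k\in L^2$. These include Ornstein--Uhlenbeck processes and Riemann--Liouville fractional Brownian motions of any Hurst index.

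\section{\bf Robust $n$-insurer game}

Write $\av x=\frac1n\sum_kx_k$. Insurer $i$ has a competition weight $\theta_i\in[0,1]$ and cares about $Y_i=X_i-\theta_i\av X$. Put $\bar\theta=\av\theta$. We describe investment by the \emph{exposure} $p_i=g\Sigma^\top\pi_i$.

\begin{definition}
A process $y$ is \emph{sub-Gaussian} if $\esssup_t\E e^{\eps|y_t|^2}<\infty$ for some $\eps>0$. A process $x$ is \emph{tame} if there are a constant $C_0$ and a sub-Gaussian $y\ge0$ such that
\begin{equation}\label{tame}
\E_\tau\int_\tau^{\tau'}|x|^2\rd t\le C_0+\E_\tau\int_\tau^{\tau'}y^2\rd t\quad\text{for all stopping times }\tau\le\tau'\le T .
\end{equation}
A family is \emph{uniformly tame} if one pair $(C_0,y)$ serves all its members. A strategy $(p_i,a_i)$ is \emph{admissible} if it is $\mathbb F$-progressive, $p_i$ is tame and $0\le a_i\le1$.
\end{definition}

The sub-Gaussian and the tame processes each form a vector space. In the 4/2 model, \citet{GLX} admit the exposures with $|p_i|\le C\sqrt Z$, all of which are sub-Gaussian.

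Every $\Q\sim\PP$ has a \emph{kernel} $q$, defined by $\rd\Q/\rd\PP=\mathcal E(\int q\cdot\rd\WW)_T$. We write $\WW^\Q=\WW-\int q\,\rd t$. The relative entropy is $\Ent(\Q|\PP)=\frac12\E^\Q\int_0^T|q|^2\rd t$. Insurer $i$ has risk aversion $\delta_i>0$ and ambiguity aversions $\psi_{i1},\dots,\psi_{i4}>0$ towards $W$, $B$, $\tilde W$ and $(\hat W_k)_k$. Let $\Psi_i$ be the corresponding diagonal matrix, and set
\[
\Gamma_i=\delta_i\,\mathrm{Id}+\Psi_i,\qquad \gamma_{ij}=\delta_i+\psi_{ij},\qquad |z|_\Gamma^2=z^\top\Gamma z .
\]
We use the same symbol $\Gamma_i$ for its insurance block.

The criterion of \citet{GLX} is
\begin{equation}\label{J}
J_i(p,a;\Q)=\E^\Q\Big[-\frac1{\delta_i}e^{-\delta_iY_i(T)}+\frac{\delta_i}2\int_0^T\big|v^i(t,Y_i(t))\big|\,|q_t|^2_{\Psi_i^{-1}}\rd t\Big].
\end{equation}
Here $v^i$ solves the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation of insurer $i$ against the strategies of the others; see Definition \ref{hjbi}. We allow every $\Q\sim\PP$, and set $J_i=+\infty$ when the expected penalty is infinite.

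In the recursive form of this criterion, $v^i$ is replaced by the continuation utility of the profile actually played; compare \citet{Sk} and \citet{Ma}. Formally, the certainty equivalent then solves $\rd\mathcal C=\frac12|\zeta|^2_{\Gamma_i}\rd t+\zeta\cdot\rd\WW$ with $\mathcal C_T=Y_i(T)$. We take the dual form of this equation as the definition:
\[
R_i(p,a)=\inf_{\Q\sim\PP,\ \Ent(\Q|\PP)<\infty}\E^\Q\Big[Y_i(T)+\frac12\int_0^T|q_t|^2_{\Gamma_i^{-1}}\rd t\Big].
\]
These expectations are finite by Lemma \ref{tools}(i).

\begin{definition}\label{eq}
An admissible profile is an \emph{$R$-equilibrium} if no insurer $i$ can increase $R_i$ by an admissible change of $(p_i,a_i)$. A profile with sub-Gaussian exposures is a \emph{$J$-equilibrium} if each $(p_i,a_i)$ maximizes $\inf_\Q J_i$ over strategies with sub-Gaussian exposure, and the maximum equals $v^i(0,Y_i(0))$.
\end{definition}

The last requirement is Maenhout's condition that the function scaling the penalty be the value function. In both notions, a deviation leaves the strategy processes of the other insurers unchanged.

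\section{\bf Robust $n$-insurer equilibrium}

Put $w_{ik}=1_{\{i=k\}}-\theta_i/n$ and $\hat p_i=p_i-\theta_i\av p$. Then
\begin{equation}\label{Y}
\rd(gY_i)=\hat p_i\cdot(\rd W+\xi\,\rd t)+b_i(a)\,\rd t+\varsigma_i(a)\cdot\rd I,
\end{equation}
where
\begin{align*}
b_i(a)&=g\big[e_i-c_i(1-a_i)^2-\theta_i\av{e-c(1-a)^2}\big],\\
\varsigma_i(a)&=g\big(\sigma_ia_i-\theta_i\av{\sigma a},\ (w_{ik}s_ka_k)_{k\le n}\big).
\end{align*}
Let BSDE$(f)$ denote the equation $\rd U=-f(t,N)\rd t+N\cdot\rd\WW$, $U_T=0$. Define
\[
f_i^0(t,z)=\frac{|\xi|^2}{2\gamma_{i1}}-\xi\cdot z_W-\frac{\gamma_{i2}}2|z_B|^2,\qquad
\ell_i(a,z_I)=b_i(a)-\frac12|z_I+\varsigma_i(a)|^2_{\Gamma_i}.
\]
The generator $f_i^0$ belongs to an investor with no insurance business.

\begin{proposition}\label{pure}
BSDE$(f_i^0)$ has exactly one solution $(U^{i,0},N^{i,0})$ with $N^{i,0}$ tame. It is $\mathbb G$-progressive, $N_I^{i,0}=0$ and $U^{i,0}\ge0$. Under (M2), $\xi$ and $N^{i,0}$ are sub-Gaussian.
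\end{proposition}
\begin{proof}See Appendix \ref{appB}.\end{proof}

Against random retention levels the value function is a random field, and the HJBI equation becomes a BSDE. The minimization over $q$ has already been carried out in the next definition; see \eqref{V}.

\begin{definition}[HJBI equation]\label{hjbi}
Given admissible strategies of the insurers $k\ne i$, let
\begin{equation}\label{f}
\begin{aligned}
f_i(t,z)&=\max_{\hat p_i,\ a_i\in[0,1]}\Big\{\hat p_i\cdot\xi+b_i(a)-\frac12\big|z+(\hat p_i,0,\varsigma_i(a))\big|^2_{\Gamma_i}\Big\}\\
&=f_i^0(t,z)+\max_{a_i\in[0,1]}\ell_i(a,z_I).
\end{aligned}
\end{equation}
A solution of the HJBI equation is a field $v^i(t,y)=-\delta_i^{-1}\exp(-\delta_i[g(t)y+U^i_t])$ such that $(U^i,N^i)$ solves BSDE$(f_i)$ and $U^i-U^{i,0}$ is bounded.
\end{definition}

\begin{theorem}\label{sol}
The HJBI equation has exactly one solution, and $N^i$ is tame. At $z=N^i$, the unique maximizer in \eqref{f} defines an admissible strategy $(p_i^\circ,a_i^\circ)$, with $\hat p_i^\circ=\xi/\gamma_{i1}-N^i_W$. If $(a_k)_{k\ne i}$ is $\mathbb G$-progressive, then so is $(U^i,N^i)$, and $N_I^i=0$.
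\end{theorem}
\begin{proof}See Appendix \ref{appB}.\end{proof}

\begin{theorem}[Verification theorem]\label{ver}
Let $(p,a)$ be an admissible profile.
\begin{enumerate}
\item[(i)] $R_i(p,a)\le g(0)Y_i(0)+U^i_0$.
\item[(ii)] If (M2) holds and all $p_k$ are sub-Gaussian, then $\inf_\Q J_i(p,a;\Q)\le v^i(0,Y_i(0))$.
\end{enumerate}
In each case, equality holds if and only if $(p_i,a_i)=(p_i^\circ,a_i^\circ)$.
\end{theorem}
\begin{proof}See Appendix \ref{appC}.\end{proof}

We now describe the equilibrium. Set
\[
\varpi_i=2c_i+g\big(\gamma_{i3}\sigma_i^2+w_{ii}\gamma_{i4}s_i^2\big),\qquad \alpha_i=\frac{2c_i}{\varpi_i},\qquad \beta_i=\frac{g\gamma_{i3}\theta_i\sigma_i}{\varpi_i}.
\]
With the minimum taken over all sets $S$ of insurers, define
\begin{equation}\label{astar}
A^*=\min_S\frac{\av{\sigma1_S}+\av{\sigma\alpha1_{S^c}}}{1-\av{\sigma\beta1_{S^c}}},\qquad a_i^*=(\alpha_i+\beta_iA^*)\wedge1 .
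\end{equation}
Let $(U^{i,*},N^{i,*})$ be the solution of Theorem \ref{sol} against $(a_k^*)_{k\ne i}$, and put
\[
\Pi_i=\xi/\gamma_{i1}-N_W^{i,*}.
\]
The $n$ scalar equations defining $\Pi_1,\dots,\Pi_n$ are decoupled.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\bar\theta<1$, there is exactly one $R$-equilibrium. It is given by \eqref{astar} and
\[
p_i^*=\Pi_i+\frac{\theta_i}{1-\bar\theta}\av\Pi .
\]
\item[(ii)] If $\bar\theta=1$, an $R$-equilibrium exists if and only if $\av\Pi=0$. The equilibria are then the profiles $a=a^*$, $p_i=\Pi_i+x$, where $x$ is any tame process common to all insurers. For deterministic insurance coefficients, $\av\Pi=0$ if and only if $\xi=0$.
\item[(iii)] Under (M2), the $J$-equilibria are exactly the $R$-equilibria with sub-Gaussian exposures. If in addition the insurance coefficients are deterministic, then (i) and (ii) hold for $J$-equilibria, with $x$ sub-Gaussian.
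\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{appD}.\end{proof}

The minimum in \eqref{astar} is attained at the set of insurers who buy no reinsurance. This set is an initial segment when the insurers are ranked by decreasing $\beta_k/(1-\alpha_k)$, so only $n+1$ sets have to be compared.

\begin{corollary}\label{cor}
In the 4/2 model, let $\hat\kappa=\kappa+m\nu\rho$ and
\[
d_i=\sqrt{\hat\kappa^2+m^2\nu^2(1-\rho^2)\gamma_{i2}/\gamma_{i1}},\qquad
H_i(t)=\frac{m^2/\gamma_{i1}}{\hat\kappa+d_i\coth(d_i(T-t)/2)},
\]
where $H_i$ is extended by continuity if $d_i=0$ or $t=T$. The following holds under either criterion and for all values of the parameters. If $\sum_k\theta_k<n$, the unique equilibrium is given by \eqref{astar} and
\[
\pi_i^*=\frac{e^{-r(T-t)}Z}{\mathsf aZ+\mathsf b}\bigg[\frac m{\gamma_{i1}}-\nu\rho H_i+\frac{\theta_i}{n-\sum_k\theta_k}\sum_{k=1}^n\Big(\frac m{\gamma_{k1}}-\nu\rho H_k\Big)\bigg].
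\]
If $\sum_k\theta_k=n$, there is no equilibrium when $m\ne0$, and there are infinitely many when $m=0$.
\end{corollary}
\begin{proof}See Appendix \ref{appD}.\end{proof}

\begin{remark}
For \eqref{J}, the worst-case kernel in the 4/2 model is $q_i^*=-\Psi_i\zeta_i^*$, where
\[
\zeta_i^*=\big(m\sqrt Z/\gamma_{i1},\ \nu\sqrt{1-\rho^2}\,H_i\sqrt Z,\ \varsigma_i(a^*)\big).
\]
Conditions (I) and (II) of \citet{GLX} serve to keep the squares of its first two components below $\kappa^2Z/(2\nu^2)$. Whenever $m\neq0$ and $|\rho|<1$, the second bound fails for large $\psi_{i2}$. Appendix \ref{appC} bounds the value of a deviation using only stopped versions of $q_i^*$. Our profile is therefore also an equilibrium for their smaller class of measures, whenever that class contains $q_i^*$.

Their function $h_i$ corresponds to $-\delta_iH_i$. Their printed constants $c_{i,2},c_{i,3}$ lack a factor involving $m^2$ and agree with our formula when $m^2=1$. Their nonexistence statement needs $m\ne0$.
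\end{remark}

\begin{remark}\label{infinite}
Stopping is needed even under Conditions (I) and (II). Take $m=1$, $\rho=-0.9$, $\kappa=0.9\nu$ and $\psi_{i1}=\psi_{i2}=\delta_i$. Then $\hat\kappa=0$, $d_i^2=0.19\nu^2$ and $H_i\le1/(2\delta_id_i)$. The two squares above are at most $Z/4$, so both conditions hold for every $T$. Let $\Q^*$ and $\hat\Q$ have the kernels $q_i^*$ and $-\Gamma_i\zeta_i^*$. In equilibrium, \eqref{C} gives
\[
\E^{\Q^*}e^{-\delta_iY_i(T)}=C\,\E^{\hat\Q}\exp\Big(\frac{\delta_i}2\int_0^T|\zeta_i^*|^2_{\Psi_i}\rd t\Big)\ge C\,\E^{\hat\Q}\exp\Big(\frac18\int_0^TZ\,\rd t\Big)
\]
with $C>0$. Under $\hat\Q$, the process $Z$ dominates a square-root process with mean-reversion speed $d_i$. As $1/8>d_i^2/(2\nu^2)$, the associated Riccati equation explodes, and the last expectation is infinite for large $T$. By \eqref{fatou}, the expected penalty under $\Q^*$ is then infinite as well.
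\end{remark}

\section{\bf Robust mean-field game}

Let $\mathbb U$ be a countable set of types with probabilities $\mathcal D(u)>0$. Each type has the data of Sections 2 and 3. The bounds in Assumption \ref{ass} are uniform in $u$, the initial surpluses are bounded, and $\delta_u,\psi_{uj}$ lie in a compact subset of $(0,\infty)$. Now $I=(\tilde W,\hat W)$ has a single idiosyncratic component. Let $\mathbb F^0$ be the filtration of $(W,B,\tilde W)$, and redefine
\[
\av x_t=\sum_u\mathcal D(u)\,\E[x_u(t)\mid\mathcal F_t^0].
\]
A profile of admissible strategies is admissible if $\sum_u\mathcal D(u)\E\int_0^T|p_u|^2\rd t<\infty$ and $\av p$ is tame. For $J$-equilibria, $\av p$ must also be sub-Gaussian. Equilibria are defined as in Definition \ref{eq}, with $Y_u=X_u-\theta_u\av X$. The process $\av X$ is held fixed when an insurer changes its strategy or its measure. Then \eqref{Y} holds with
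\[
\varsigma_u(a)=g\big(\sigma_ua_u-\theta_u\av{\sigma a},\ s_ua_u\big).
\]
We define the objects of Section 4 with $w_{uu}=1$, holding all averages fixed in \eqref{f}.

\begin{theorem}\label{mf}
Theorem \ref{main} holds for the mean-field game, with $x$ in (ii) and (iii) required to be $\mathbb F^0$-progressive.

Suppose that $\bar\theta<1$. Let $n$ insurers have types $u_1,\dots,u_n\in\mathbb U$ with empirical law $\mathcal D_n$, and put
\[
\eps_n=\frac1n+\sum_u|\mathcal D_n(u)-\mathcal D(u)|.
\]
If $\eps_n\le(1-\bar\theta)/2$, their unique $R$-equilibrium $(p^n,a^n)$ satisfies
\[
\max_{i\le n}\Big\{\|a_i^n-a^*_{u_i}\|_{L^\infty(\rd t\otimes\rd\PP)}+\|p_i^n-p^*_{u_i}\|_{L^2(\rd t\otimes\rd\PP)}\Big\}\le C\eps_n,
\]
where $C$ depends neither on $n$ nor on $u_1,\dots,u_n$. The order $1/n$ cannot be improved.
\end{theorem}
\begin{proof}See Appendix \ref{appE}.\end{proof}

\section{\bf Conclusion}

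When $\bar\theta<1$, the robust game in the 4/2 model has exactly one equilibrium, whatever the ambiguity aversion and the horizon. For the recursive criterion this remains true under Assumption \ref{ass}. Although the insurers may react to all past claims, in equilibrium their retention depends only on time and the current insurance coefficients. Our proof uses that the coefficients are not driven by the insurance noise. It does not cover models in which they are, nor closed-loop equilibria.

\appendix

\section{\bf Tame processes}

The constant $C$ may change from line to line. We use the entropy inequality $\E^\Q X\le\Ent(\Q|\PP)+\log\E e^X$. If $y$ is sub-Gaussian, Jensen's inequality gives
\begin{equation}\label{short}
\E\exp\Big(k\int_t^{t+h}y^2\rd s\Big)<\infty\quad\text{whenever $kh$ is small enough.}
\end{equation}

\begin{lemma}\label{tools}
Let $x$ satisfy \eqref{tame}, let $|q|\le|x|$, and put $L=\mathcal E(\int q\cdot\rd\WW)$.
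\begin{enumerate}
\item[(i)] $L$ is a martingale. There is $\eps>0$, depending only on $(C_0,y,T)$, such that $\E L_T^{1+\eps}\le e$ and $\E\exp(\eps\int_0^T|x|^2\rd t)\le e$. In particular, $\Q=L_T\PP$ has finite entropy, and $\int_0^T|x|^2\rd t$ is integrable under every measure of finite entropy.
\item[(ii)] There is $h_0>0$ such that on each interval $[t_0,t_1]$ of length at most $h_0$ there is a continuous adapted process $\omega\ge1$ with
\[
\E_t^\Q\int_t^{t_1}\omega|x|^2\rd s\le4e^{2C_0}\omega_t,\qquad t\in[t_0,t_1].
\]
Neither $h_0$ nor $\omega$ depends on $x$ or $q$ except through $(C_0,y)$. If $y=0$, we may take $\omega=1$ and $h_0=T$.
\item[(iii)] Let $\Delta$ be bounded, with $\rd\Delta=\mu\,\rd t+M\cdot\rd\WW$ and $|\mu|\le C|M|^2+|x|^2$. Then $M$ is tame, uniformly for given $C$, $(C_0,y)$ and bound on $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta_t=\esssup_{\tau\ge t}\E_t\int_t^\tau(|x|^2-y^2)\rd s$, so that $0\le\Theta\le C_0$. The Doob--Meyer decomposition of the Snell envelope gives
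\[
\rd\Theta=(y^2-|x|^2)\rd t-\rd A+\vartheta\cdot\rd\WW,
\]
with $A$ continuous and increasing. Put $\phi(\Theta)=2-e^{-2\Theta}$ and $c=e^{-2C_0}$. On $[0,C_0]$ we have $1\le\phi\le2$, $2c\le\phi'\le2$ and $\phi''=-2\phi'$. We drop the nonpositive contribution of $A$ below.

(i) Let $\tau$ be a stopping time up to which $\log L$ and $\int(|x|^2+y^2)\rd t$ are bounded. Let $\Q'$ have an $\mathcal F_\tau$-measurable density bounded away from $0$ and $\infty$, and let $q'$ be its kernel. Put
\[
h(t)=\frac12\E^{\Q'}\!\int_0^{t\wedge\tau}|q'|^2\rd s,\qquad
\mathcal I=\frac12\E^{\Q'}\!\int_0^\tau|q'-q|^2\rd s=\Ent(\Q'|L_\tau\PP).
\]
Then $h(t)$ is the entropy of $\Q'$ on $\mathcal F_t$, so $\E^{\Q'}y_t^2\le C(1+h(t))$. Under $\Q'$ the drift of $\phi(\Theta)$ is at most
\[
\phi'\big(y^2-|x|^2+\vartheta\cdot q'-|\vartheta|^2\big)\le\phi'\big(y^2-|x|^2+\tfrac14|q'|^2\big)\le2y^2-c|x|^2+|q'-q|^2 .
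\]
Hence
\[
c\,\E^{\Q'}\!\int_0^{t\wedge\tau}|x|^2\rd s\le1+2\mathcal I+C\int_0^t(1+h(s))\rd s .
\]
Also $h(t)\le2\mathcal I+\E^{\Q'}\int_0^{t\wedge\tau}|x|^2\rd s$. Gronwall's lemma yields
\begin{equation}\label{ent}
h(T)+\E^{\Q'}\!\int_0^\tau|x|^2\rd s\le C_1(1+\mathcal I),
\end{equation}
where $C_1$ depends only on $(C_0,y,T)$. Let $\eps=1/C_1$, and take the density of $\Q'$ proportional to $L_\tau^{1+\eps}$. Then
\[
\log\E L_\tau^{1+\eps}=\eps h(T)-(1+\eps)\mathcal I\le1 .
\]
Next apply \eqref{ent} with $q=0$ and density proportional to $e^X$, where $X=\eps\int_0^\tau|x|^2\rd s$. This gives $\log\E e^X=\E^{\Q'}X-\mathcal I\le1$. Letting $\tau\uparrow T$ proves (i).

(ii) Put $k=3+4/c$ and $\omega_t=\big(\E_t\exp(2k\int_t^{t_1}y^2\rd s)\big)^{1/k}$. By \eqref{short} this is well defined for small $h_0$. By martingale representation, for some process $z$,
\[
\rd\omega=\omega\big[-(2y^2+\tfrac{k-1}2|z|^2)\rd t+z\cdot\rd\WW\big].
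\]
The $\Q$-drift of $\omega\phi(\Theta)$, divided by $\omega$, is at most
\begin{align*}
&\phi\big(-2y^2-\tfrac{k-1}2|z|^2+|z||x|\big)+\phi'\big(y^2-|x|^2+\tfrac14|q+z|^2\big)\\
&\qquad\le-\tfrac{k-3}2|z|^2+2|z||x|-c|x|^2\le-\tfrac c2|x|^2 .
\end{align*}
Thus $\omega\phi(\Theta)+\frac c2\int\omega|x|^2\rd s$ is a nonnegative local $\Q$-supermartingale. Conditional Fatou gives (ii).

(iii) For $k=2C+2$, the drift of $e^{k\Delta}$ is at least $ke^{k\Delta}(|M|^2-|x|^2)$. Localization gives $\E_\tau\int_\tau^{\tau'}|M|^2\rd t\le C'(1+\E_\tau\int_\tau^{\tau'}|x|^2\rd t)$.
\end{proof}

We record a consequence of (i). Suppose that $q$, $M$ and $|\mu|^{1/2}$ are tame, and let $\Q$ have kernel $q$. Then
\begin{equation}\label{lin}
\rd\Delta=-(\mu+q\cdot M)\rd t+M\cdot\rd\WW,\quad\Delta_T=0\qquad\Longrightarrow\qquad\Delta_t=\E_t^\Q\int_t^T\mu\,\rd s .
\end{equation}

The next lemma is the key to uniqueness. In it, $\av\cdot$ is the average for fixed probability weights on a finite or countable index set.

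\begin{lemma}\label{uniq}
Let $(\Delta^i)$ be uniformly bounded, and let $(M^i)$ and $(q^i)$ be uniformly tame. Suppose that
\[
\rd\Delta^i=-(\mu^i+q^i\cdot M^i)\rd t+M^i\cdot\rd\WW,\qquad\Delta_T^i=0,\qquad|\mu^i|\le C\big(|M^i|+\av{|M|}\big).
\]
Then $\Delta^i=0$ and $M^i=0$ for all $i$.
\end{lemma}

\begin{proof}
The part $\mu^i|M^i|/(|M^i|+\av{|M|})$ of $\mu^i$ is the scalar product of $M^i$ with a vector of length at most $C$. Adding this vector to $q^i$, we may assume that $|\mu^i|^2\le C\av{|M|^2}$.

The processes $x_i=(1+|q^i|^2+\av{|q|^2})^{1/2}$ are uniformly tame. Let $h_0$ be given by Lemma \ref{tools}(ii), and let $\E^i$ refer to the measure with kernel $q^i$. Suppose that all $\Delta^k$ vanish at time $t_1$. Work on an interval $[t_1-h,t_1]$ with $h\le h_0$, and with its weight $\omega$, which is the same for all $i$. Put
\[
\bar\Delta=\sup_k|\Delta^k|,\qquad\varkappa=\sup_{t\in[t_1-h,t_1]}\big\|\bar\Delta_t^2/\omega_t\big\|_\infty<\infty .
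\]
Apply It\^o's formula to $(\Delta^k)^2$ under the $i$th measure and average over $k$. This gives
\[
\E_t^i\int_t^{t_1}\av{|M|^2}\rd s\le2\E^i_t\int_t^{t_1}\bar\Delta\,\big\langle|\mu|+|q^i-q||M|\big\rangle\rd s\le C\,\E_t^i\int_t^{t_1}\bar\Delta\,x_i\av{|M|^2}^{1/2}\rd s .
\]
All terms are finite by Lemma \ref{tools}(i). By Cauchy--Schwarz and Lemma \ref{tools}(ii),
\[
\E_t^i\int_t^{t_1}\av{|M|^2}\rd s\le C\,\E_t^i\int_t^{t_1}\bar\Delta^2x_i^2\,\rd s\le C\varkappa\,\omega_t .
\]
Since $\Delta_t^i=\E_t^i\int_t^{t_1}\mu^i\rd s$, we obtain $(\Delta_t^i)^2\le Ch\varkappa\,\omega_t$. Here $C$ does not depend on $i$, $h$ or $t_1$. Thus $\varkappa\le Ch\varkappa$, and $\varkappa=0$ when $h<1/C$. Finitely many steps backward from $T$ give $\Delta^i=0$, and hence $M^i=0$.
\end{proof}

\section{\bf Proofs of Proposition \ref{pure} and Theorem \ref{sol}}\label{appB}

We use two published results.

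\begin{itemize}
\item[(K)] Let $F(\cdot,0)$ be bounded and $|F(t,z)-F(t,z')|\le C(1+|z|+|z'|)|z-z'|$. For $\Q\sim\PP$, the BSDE with generator $F$, noise $\WW^\Q$ and terminal value $0$ has a solution whose first component is bounded. This is due to \citet{Ko}, and to \citet{Mo} for general continuous filtrations. No orthogonal martingale appears, because $\WW^\Q$ keeps the predictable representation property.
\item[(D)] Let $F$ be $C^1$ in $z$ with bounded derivative, with $F(\cdot,0)$ bounded. Let $F(t,z)\in\mathbb D^{1,2}$, and suppose that $|D_uF(t,0)|$ and the Lipschitz constant of $D_uF(t,\cdot)$ are at most $CK(t-u)$. Then the square-integrable solution of BSDE$(F)$ is Malliavin differentiable, its derivative solves the differentiated linear equation, and $N_t=D_tU_t$ for a.e.\ $t$. This is a special case of \citet[Proposition 5.3]{EPQ}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{pure}]
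We omit the index $i$. Under (M2), the Clark--Ocone formula gives
\begin{equation}\label{CO}
\xi_s=\E_t\xi_s+\int_t^s\E_u[D_u\xi_s]\,\rd\WW_u,\qquad t\le s .
\end{equation}
The quadratic variation of the integral is at most $\|K\|_2^2$. Taking $t=0$ shows that $\xi$ is sub-Gaussian. So $\xi$ is tame under either condition. Put
\[
\Lambda_t=1+\E_t\int_0^T|\xi|^2\rd s .
\]
By Lemma \ref{tools}(i), $\sqrt\Lambda$ is sub-Gaussian and $\sup_t\Lambda_t\in L^2$. We have
\begin{equation}\label{diff}
f^0(t,z)-f^0(t,z')=-\big(\xi,\tfrac{\gamma_2}2(z_B+z_B'),0\big)\cdot(z-z').
\end{equation}
Together with \eqref{lin}, this proves uniqueness. For existence we work in $\mathbb G$.

\emph{Step 1: truncation.} Let $\xi^k$ be the projection of $\xi$ on the ball of radius $k$, and let $f^k$ be $f^0$ with $\xi^k$ in place of $\xi$. By (K), BSDE$(f^k)$ has a solution $(U^k,N^k)$ with $U^k$ bounded. By Lemma \ref{tools}(iii), $N^k$ is tame. Let $\Q^k$ have kernel $(-\xi^k,0)$. Applying \eqref{lin} with the kernels $(-\xi^k,-\gamma_2N_B^k)$ and $(-\xi^k,0)$ gives
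\begin{equation}\label{Uk}
0\le U_t^k\le\frac1{2\gamma_1}\E_t^{\Q^k}\int_t^T|\xi|^2\rd s .
\end{equation}
Under (M1), the right side is bounded uniformly in $k$, by Lemma \ref{tools}(ii) with $y=0$. Then $(N^k)$ is uniformly tame by Lemma \ref{tools}(iii). Under (M2), \eqref{CO} gives
\[
\E_t^{\Q^k}|\xi_s|^2\le3\E_t|\xi_s|^2+3\|K\|_2^2\Big(1+\int_t^s\E_t^{\Q^k}|\xi_u|^2\rd u\Big).
\]
Gronwall's lemma and \eqref{Uk} now show that $0\le U^k\le C\Lambda$ in both cases.

\emph{Step 2: under (M2), $|N^k|^2\le CU^k$ with $C$ independent of $k$.} In $f^k$, replace $\frac{\gamma_2}2|z_B|^2$ by the convex $C^1$ function $\varphi(z_B)$ that agrees with it for $|z_B|\le l$ and equals $\gamma_2(l|z_B|-l^2/2)$ otherwise. Let $(U,N)$ solve the resulting Lipschitz BSDE. Let $\Q$ have the bounded kernel $(-\xi^k,-\nabla\varphi(N_B))$. Since $0\le\varphi(z)\le z\cdot\nabla\varphi(z)$, the argument for \eqref{Uk} gives
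\begin{equation}\label{low}
\frac1{2\gamma_1}\E_t^\Q\int_t^T|\xi^k|^2\rd s\le U_t\le\frac{Tk^2}{2\gamma_1}.
\end{equation}
The projection is $1$-Lipschitz, so $|D_u\xi_s^k|\le K(s-u)$. By (D), for a.e.\ $t$,
\[
|N_t|\le\E_t^\Q\int_t^TK(s-t)\big(\gamma_1^{-1}|\xi_s^k|+|N_s|\big)\rd s .
\]
Choose $\lambda\ge0$ with $\int_0^Te^{-\lambda s}K(s)\rd s\le\frac12$. By Young's inequality, the convolution powers of $K$ satisfy $\|K^{*j}\|_{L^2(0,T)}\le2^{1-j}e^{\lambda T}\|K\|_2$. Iterate the bound on $|N_t|$. The remainder tends to zero because $\E^\Q\int_0^T|N|^2\rd s<\infty$. By Cauchy--Schwarz and \eqref{low},
\[
|N_t|\le\gamma_1^{-1}\sum_{j\ge1}\|K^{*j}\|_{L^2(0,T)}\Big(\E_t^\Q\int_t^T|\xi^k|^2\rd s\Big)^{1/2}\le C\sqrt{U_t}.
\]
This $C$ depends on neither $k$ nor $l$. By \eqref{low} again, $|N|\le l$ for large $l$, and then $(U,N)=(U^k,N^k)$. Hence $|N^k|^2\le C\Lambda$, and $(N^k)$ is uniformly tame under (M2) as well.

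\emph{Step 3: passage to the limit.} The error $\mu^k=f^k(t,N^k)-f^0(t,N^k)$ satisfies
\[
|\mu^k|\le C|\xi|1_{\{|\xi|>k\}}(|\xi|+|N^k|).
\]
By Lemma \ref{tools}(i), all moments of $\int_0^T|\mu^k|\rd t$ tend to zero. By \eqref{diff} and \eqref{lin},
\[
U_t^k-U_t^l=\E_t^{\Q^{kl}}\int_t^T(\mu^k-\mu^l)\rd s
\]
for measures $\Q^{kl}$ with uniformly tame kernels. Fix $\eta>0$ and let $E_{kl}=\{\sup_t|U_t^k-U_t^l|>\eta\}$. Doob's inequality, H\"older's inequality and Lemma \ref{tools}(i) give $\Q^{kl}(E_{kl})\to0$ as $k,l\to\infty$. Moreover,
\[
\PP(E_{kl})\log\frac1{\Q^{kl}(E_{kl})}\le\log2+\Ent(\PP|\Q^{kl})\le C,
\]
because the kernels are bounded in $L^2(\rd t\otimes\rd\PP)$. So $\PP(E_{kl})\to0$. Domination by $C\sup_t\Lambda_t$ shows that $\sup_t|U_t^k-U_t^l|\to0$ in $L^2$. By It\^o's formula,
\[
\E\int_0^T|N^k-N^l|^2\rd t\le2\Big\|\sup_t|U_t^k-U_t^l|\Big\|_2\,\Big\|\int_0^T|f^k(t,N^k)-f^l(t,N^l)|\rd t\Big\|_2\to0 .
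\]
The limit solves BSDE$(f^0)$. The inequalities \eqref{tame} and $U^k\ge0$ pass to the limit, as does $|N^k|^2\le C\Lambda$ under (M2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sol}]
Put $q^0=(-\xi,-\gamma_{i2}N_B^{i,0},0)$ and
\[
F(t,z)=-\frac{\gamma_{i2}}2|z_B|^2+\max_{a_i\in[0,1]}\ell_i(a,z_I).
\]
The equation for $(\Delta,M)=(U^i-U^{i,0},N^i-N^{i,0})$ has generator $q^0\cdot z+F(t,z)$. Since $b_i$ and $\varsigma_i$ are bounded, (K) applies under the measure with kernel $q^0$ and gives a bounded solution. For any bounded solution, $M$ is tame by Lemma \ref{tools}(iii). The difference of the generators at two such solutions is linear in the difference of the integrands, with a tame coefficient. Uniqueness follows from \eqref{lin}.

The function maximized in \eqref{f} is a strictly concave quadratic. Its maximizer gives $p_i^\circ=w_{ii}^{-1}(\hat p_i^\circ+\frac{\theta_i}n\sum_{k\ne i}p_k)$, which is tame.

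Suppose that $F$ is progressive for the filtration of a subvector of $\WW$ containing $(W,B)$. We can then solve the equation in that filtration, with the other components of $M$ equal to zero. By uniqueness, this proves the last assertion.
\end{proof}

Linearizing $F(t,M)-F(t,0)$ in \eqref{lin} also gives $|\Delta|\le T\|F(\cdot,0)\|_\infty$. All constants above depend only on $T$, $r$, $\xi$, the bounds on the insurance coefficients, and positive upper and lower bounds on the $\gamma_{ij}$. Therefore the processes $N^i$ are \emph{uniformly tame} over insurers, types and strategies of the others.

\section{\bf Proof of Theorem \ref{ver}}\label{appC}

We omit the index $i$ where possible. Put $\mathcal C=gY_i+U^i$ and $\zeta=N^i+(\hat p_i,0,\varsigma_i(a))$. Let $\zeta^\circ$ be the value of $\zeta$ for the strategy $(p_i^\circ,a_i^\circ)$. By \eqref{Y},
\begin{equation}\label{C}
\rd\mathcal C=\big(\tfrac12|\zeta|_\Gamma^2-G\big)\rd t+\zeta\cdot\rd\WW,\qquad
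G=f_i(t,N^i)-\hat p_i\cdot\xi-b_i(a)+\tfrac12|\zeta|_\Gamma^2 .
\end{equation}
Expanding the concave quadratic in \eqref{f} at its constrained maximizer gives
\begin{equation}\label{gap}
G\ge\tfrac12|\zeta-\zeta^\circ|^2_\Gamma .
\end{equation}
Moreover, $G=0$ if and only if $(p_i,a_i)=(p_i^\circ,a_i^\circ)$. The processes $\zeta$, $\zeta^\circ$ and $\sqrt G$ are tame.

(i) For $\Q$ of finite entropy, \eqref{C} and Lemma \ref{tools}(i) give
\[
\E^\Q\Big[Y_i(T)+\frac12\int_0^T|q|^2_{\Gamma^{-1}}\rd t\Big]=\mathcal C_0+\E^\Q\int_0^T\Big(\frac12|q+\Gamma\zeta|^2_{\Gamma^{-1}}-G\Big)\rd t .
\]
The tame kernel $q=-\Gamma\zeta$ shows that $R_i\le\mathcal C_0$, with strict inequality unless $G=0$. If $G=0$, the identity gives $R_i=\mathcal C_0$.

(ii) Put $\V=-\delta^{-1}e^{-\delta\mathcal C}=v^i(\cdot,Y_i)$ and $\mathcal P_t=\frac\delta2\int_0^t|\V||q|^2_{\Psi^{-1}}\rd s$. Under any $\Q\sim\PP$,
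\begin{equation}\label{V}
\rd(\V+\mathcal P)=\delta|\V|\Big[\Big(\frac12|q+\Psi\zeta|^2_{\Psi^{-1}}-G\Big)\rd t+\zeta\cdot\rd\WW^\Q\Big].
\end{equation}
If $G=0$, localization, Fatou's lemma and monotone convergence give
\begin{equation}\label{fatou}
\E^\Q|\V_T|\le|\V_0|+\E^\Q\mathcal P_T .
\end{equation}
In that case $J_i\ge\V_0$ for every $\Q$.

Now let $G$ be arbitrary, and let $\Q^\circ$ have the tame kernel $q^\circ=-\Psi\zeta^\circ$. Put $\bar\gamma=\max_j\gamma_{ij}$ and $c=\delta^2/\bar\gamma$. It remains to prove that
\begin{equation}\label{upper}
\inf_\Q J_i\le\V_0-c\,\E^{\Q^\circ}\int_0^T|\V|G\,\rd t .
\end{equation}
We have $\Psi\le(1-\delta/\bar\gamma)\Gamma$. So \eqref{gap} and \eqref{V} show that, for $q=q^\circ$,
\begin{equation}\label{super}
\V+\mathcal P+c\int_0^\cdot|\V|G\,\rd t\quad\text{is a local $\Q^\circ$-supermartingale.}
\end{equation}

The process $\mathcal C$ differs from $gY_i+U^{i,0}$ by a bounded process. By Proposition \ref{pure}, there is a sub-Gaussian $y$ such that $gY_i+U^{i,0}$ has diffusion coefficient bounded by $y$ and $\PP$-drift bounded by $y^2$. Take the grid $t_j=jT/L$, and put
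\[
\varrho_j=\sup_{t_j\le t\le t_{j+1}}\V_t/\V_{t_j},\qquad 0\le j<L .
\]
A continuous martingale $X$ starting from zero satisfies $\E\sup_te^{kX_t}\le4(\E e^{2k^2[X]_T})^{1/2}$ for real $k$. By \eqref{short}, any prescribed $\PP$-moment of all the $\varrho_j$ is therefore finite for large $L$. By Lemma \ref{tools}(i) and H\"older's inequality, we can fix $L$ so that all $\varrho_j$ are $\Q^\circ$-integrable.

Let $\eps>0$ and $l_0=|\V_0|$. Choose constants $l_1,\dots,l_{L-1}\ge1/\eps$ successively, so large that
\[
\E^{\Q^\circ}\big[l_{j-1}\varrho_{j-1}1_{\{l_{j-1}\varrho_{j-1}>l_j\}}\big]\le\eps/L .
\]
Let $\tau$ be the first $t_j$, $1\le j<L$, with $|\V_{t_j}|>l_j$, and let $\tau=T$ if there is none. Then
\[
\sup_{t\le\tau}|\V_t|\le\sum_{j<L}l_j\varrho_j\in L^1(\Q^\circ),\qquad\E^{\Q^\circ}\big[|\V_\tau|1_{\{\tau<T\}}\big]\le\eps .
\]
Stopped at $\tau$, the process in \eqref{super} has an integrable lower bound, so it is a supermartingale. In particular $\E^{\Q^\circ}\mathcal P_\tau<\infty$.

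Let $\Q^\eps$ have kernel $q^\circ1_{[0,\tau]}$. It agrees with $\Q^\circ$ on $\mathcal F_\tau$ and has finite expected penalty. Since $\V_T\le\V_\tau1_{\{\tau=T\}}$,
\[
J_i(p,a;\Q^\eps)\le\eps+\E^{\Q^\circ}[\V_\tau+\mathcal P_\tau]\le\eps+\V_0-c\,\E^{\Q^\circ}\int_0^\tau|\V|G\,\rd t .
\]
We have $\tau=T$ as soon as $1/\eps\ge\sup_t|\V_t|$. Letting $\eps\to0$ and using Fatou's lemma proves \eqref{upper}. \qed

\section{\bf Proofs of Theorem \ref{main} and Corollary \ref{cor}}\label{appD}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: equilibrium conditions.} Write $z_I=(z_0,z_1,\dots,z_n)$ and
\[
\chi_i(z_I)=(\gamma_{i3}\sigma_iz_0+\gamma_{i4}s_iz_i)/\varpi_i .
\]
Direct differentiation gives
\[
\partial_{a_i}\ell_i(a,z_I)=gw_{ii}\varpi_i\big(\alpha_i+\beta_i\av{\sigma a}-\chi_i(z_I)-a_i\big).
\]
Let $[\,\cdot\,]_0^1$ be the projection on $[0,1]$. By Theorems \ref{sol} and \ref{ver}(i), an admissible profile is an $R$-equilibrium if and only if, for all $i$,
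\begin{equation}\label{nash}
a_i=\big[\alpha_i+\beta_i\av{\sigma a}-\chi_i(N_I^i)\big]_0^1,\qquad p_i-\theta_i\av p=\xi/\gamma_{i1}-N_W^i .
\end{equation}
Here $N^i$ is computed against $(a_k)_{k\ne i}$. Under (M2), Theorem \ref{ver}(ii) shows that \eqref{nash} also characterizes the $J$-equilibria among profiles with sub-Gaussian exposures. This proves the first assertion of (iii).

\emph{Step 2: $a^*$ solves the first equation.} There is a constant $\underline\alpha>0$ with
\[
0\le\sigma_i\beta_i\le1-\alpha_i\le1-\underline\alpha .
\]
Hence $A\mapsto\av{\sigma[\alpha+\beta A]_0^1}$ is a contraction. Its fixed point $A$ is nonnegative, so
\[
A=\min_S\big\{\av{\sigma1_S}+\av{\sigma\alpha1_{S^c}}+\av{\sigma\beta1_{S^c}}A\big\}.
\]
Thus $A$ is at most each ratio in \eqref{astar}, with equality for $S=\{k:\alpha_k+\beta_kA\ge1\}$. This shows that $A=A^*=\av{\sigma a^*}$. Since $a^*$ is $\mathbb G$-progressive, $N_I^{i,*}=0$, and $a^*$ solves the first equation in \eqref{nash}. In particular,
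\begin{equation}\label{star}
(U^{i,*},N^{i,*})\quad\text{solves BSDE}\big(f_i^0+\ell_i(a^*,0)\big).
\end{equation}

\emph{Step 3: there is no other solution.} Let $a$ be any $\mathbb F$-progressive solution of the first equation in \eqref{nash}. Put $\Delta^i=U^i-U^{i,*}$ and $M^i=N^i-N^{i,*}$, so that $M_I^i=N_I^i$. Then
\[
|\av{\sigma a}-A^*|\le(1-\underline\alpha)|\av{\sigma a}-A^*|+C\av{|M|},
\]
and consequently
\begin{equation}\label{lip}
|a_i-a_i^*|\le C\big(|M^i|+\av{|M|}\big).
\end{equation}
By \eqref{nash}, $f_i(t,N^i)=f_i^0(t,N^i)+\ell_i(a,M_I^i)$. Subtract \eqref{star} from the equation of $U^i$. The result is the equation of Lemma \ref{uniq}, with
\[
q^i=-\Big(\xi,\ \frac{\gamma_{i2}}2(N_B^i+N_B^{i,*}),\ \Gamma_i\big(\varsigma_i(a)+\tfrac12M_I^i\big)\Big),\qquad\mu^i=\ell_i(a,0)-\ell_i(a^*,0).
\]
By Appendix \ref{appB}, the $\Delta^i$ are uniformly bounded, and the $M^i$ and $q^i$ are uniformly tame. By \eqref{lip},
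\[
|\mu^i|\le C\big(|a_i-a_i^*|+\av{|a-a^*|}\big)\le C\big(|M^i|+\av{|M|}\big).
\]
Lemma \ref{uniq} gives $M^i=0$. Hence $a=a^*$ and $N^i=N^{i,*}$.

\emph{Step 4: investment.} The second equation in \eqref{nash} now reads $p_i-\theta_i\av p=\Pi_i$. Averaging gives $(1-\bar\theta)\av p=\av\Pi$. Since the $\Pi_i$ are tame, this proves (i). If $\bar\theta=1$, then every $\theta_i=1$, and the first two assertions of (ii) follow.

Suppose that the insurance coefficients are deterministic. Then so is $\ell_i(a^*,0)$, and \eqref{star} and Proposition \ref{pure} give $N^{i,*}=N^{i,0}$. Under (M2), $\Pi_i$ is therefore sub-Gaussian, which completes (iii). If $\xi=0$, then $N^{i,0}=0$ and $\Pi_i=0$. Conversely, taking expectations in BSDE$(f_i^0)$ gives
\[
\E\int_0^T\xi\cdot\Pi_i\,\rd t=U_0^{i,0}+\E\int_0^T\Big(\frac{|\xi|^2}{2\gamma_{i1}}+\frac{\gamma_{i2}}2|N_B^{i,0}|^2\Big)\rd t\ge\E\int_0^T\frac{|\xi|^2}{2\gamma_{i1}}\rd t .
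\]
Averaging over $i$ shows that $\av\Pi=0$ forces $\xi=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $d_i\ge|\hat\kappa|$, the function $H_i$ is bounded and nonnegative on $[0,T]$. It solves
\[
H_i'=\hat\kappa H_i+\tfrac12\gamma_{i2}\nu^2(1-\rho^2)H_i^2-\frac{m^2}{2\gamma_{i1}},\qquad H_i(T)=0 .
\]
By It\^o's formula, BSDE$(f_i^0)$ is solved by
\[
U_t=H_i(t)Z_t+\kappa\bar Z\int_t^TH_i\,\rd s,\qquad N=\nu H_i\sqrt Z\,\big(\rho,\sqrt{1-\rho^2},0\big).
\]
This $N$ is sub-Gaussian, so it equals $N^{i,0}$. Hence $\Pi_i=(m/\gamma_{i1}-\nu\rho H_i)\sqrt Z$. Now apply Theorem \ref{main} and use $\pi_i=p_i/(g\Sigma)$.
\end{proof}

\section{\bf Proof of Theorem \ref{mf}}\label{appE}

Conditioning on $\mathbb F^0$ removes the integrals against $\hat W$, so
\[
\rd(g\av X)=\av p\cdot(\rd W+\xi\,\rd t)+g\av{e-c(1-a)^2}\rd t+g\av{\sigma a}\rd\tilde W .
\]
This gives \eqref{Y}. For the problem of one insurer, Appendices \ref{appB} and \ref{appC} use only \eqref{Y} and the following facts: $b_u$ is a bounded, strictly concave quadratic in the insurer's own retention, and $\varsigma_u$ is bounded and affine in it. They therefore apply to each type, with $p_u^\circ=\hat p_u^\circ+\theta_u\av p$.

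The equilibrium conditions are again \eqref{nash}, with $w_{uu}=1$ and with $z_u$ the $\hat W$-component of $z_I$. The generator of each type is $\mathbb F^0$-progressive. Hence so is $N^u$, and by \eqref{nash} so is every equilibrium strategy. On such processes, $\av\cdot$ is the plain $\mathcal D$-average. The bounds of Appendix \ref{appB} are uniform in $u$, and Lemma \ref{uniq} allows a countable index set. Steps 2--4 of Appendix \ref{appD} thus apply unchanged.

The resulting profiles are admissible because $(\Pi_u)$ is uniformly tame. Under (M2) with deterministic insurance coefficients, $|\Pi_u|\le C(|\xi|+\sqrt\Lambda)$, so $\av\Pi$ is sub-Gaussian. This proves the first assertion.

We turn to the rate. The mean competition weight of the $n$ insurers differs from $\bar\theta$ by at most $\eps_n$, so it is at most $(1+\bar\theta)/2$. The coefficients $\alpha_i,\beta_i$ of the finite game differ from $\alpha_{u_i},\beta_{u_i}$ by at most $C/n$. The two contractions of Step 2 therefore differ by at most $C\eps_n$ on bounded sets. So do their fixed points, and $|a_i^n-a^*_{u_i}|\le C\eps_n$.

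The components of $\varsigma_i$ along $\hat W_k$, $k\ne i$, have total squared length at most $C/n$. Hence the two generators in \eqref{star} differ by a process $\mu$ with $|\mu|\le C\eps_n$. Let $(\Delta,M)$ be the difference of the two solutions. By \eqref{diff}, it satisfies \eqref{lin} with a kernel $q$ for which $\E\int_0^T|q|^2\rd t\le C$. So $|\Delta|\le C\eps_n$, and It\^o's formula gives
\[
\E\int_0^T|M|^2\rd t\le2\E\int_0^T|\Delta|\big(|\mu|+|q||M|\big)\rd t\le C\eps_n^2+\frac12\E\int_0^T|M|^2\rd t .
\]
Thus $\Pi_i$ and $\Pi_{u_i}$ differ by at most $C\eps_n$ in $L^2(\rd t\otimes\rd\PP)$. The $\Pi_u$ are bounded in this space, so the formula in Theorem \ref{main}(i) gives the estimate for $p_i^n$.

Finally, take a single type with constant coefficients, $0<\theta<1$ and $s>0$. Then $\eps_n=1/n$ and
\[
a_i^n=\frac{2c}{2c+g[(1-\theta)\gamma_3\sigma^2+(1-\theta/n)\gamma_4s^2]} .
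\]
This differs from its limit by a term of exact order $1/n$. \qed

\end{document}
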